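# NON-CONVERGENCE TO EQUILIBRIUM FOR ALOUGES' ALGORITHM AND FOR TIME DISCRETIZATIONS OF SPHERE-VALUED FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alouges' algorithm for harmonic maps into $S^2$ converges weakly along subsequences. Merlet and Nguyen proved that the whole sequence converges once space is discretized, and left open whether this holds without space discretization. We show that it does not. In every dimension $d\ge2$ we give a domain bounded by round spheres, locally constant Dirichlet data and a real analytic initial map for which the weak accumulation points of the iterates fill a circle of smooth minimizers. For $d\ge3$ the initial map can be taken arbitrarily close to a minimizer in $H^1$. In these dimensions the result also holds, for every time step, for the tangent plane $\theta$-schemes for the harmonic map flow and the Landau-Lifshitz equations (with $\theta>1/2$, Dirichlet conditions and no space discretization). It follows that the finite difference version of Alouges' algorithm has no convergence rate uniform in the mesh size.

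*Key words and phrases.* Harmonic maps, Alouges' algorithm, $\theta$-scheme, Łojasiewicz inequality, bubbling, Landau-Lifshitz equations.

## 1. Introduction.

Let $\Omega\subset\mathbf R^d$ be a smooth bounded domain and let $g:\partial\Omega\to S^2$ be smooth. We study descent schemes for the energy $\mathcal D(u)=\frac12\int_\Omega|\nabla u|^2$ on $H^1_g(\Omega,S^2)$. Fix $\theta>1/2$, $\mu\ge0$, $\nu\in\mathbf R$, and set
$$K_u:=\{v\in H^1_0(\Omega,\mathbf R^3):v\cdot u=0\},\qquad b_u(v,\psi):=\int_\Omega\theta\,\nabla v:\nabla\psi+\mu\,v\cdot\psi-\nu\,(u\times v)\cdot\psi .$$
Starting from $u_0$, we iterate
$$\left[\begin{array}{l}\textbf{step 1. }\text{Find }v_n\in K_{u_n}\text{ with }\ b_{u_n}(v_n,\psi)=-\int_\Omega\nabla u_n:\nabla\psi\quad\forall\psi\in K_{u_n}.\\[1ex]\textbf{step 2. }\text{Set }u_{n+1}:=(u_n+v_n)/|u_n+v_n|.\end{array}\right.\tag{1}$$

The choice $(\theta,\mu,\nu)=(1,0,0)$ is Alouges' algorithm [2]. Larger values of $\theta$ give its damped variants (see [6]). With $\mu=1/\Delta t$ and $\nu=0$, (1) is a time discretization of the harmonic map flow. With $\mu,\nu>0$, it is the time discretization of the Landau-Lifshitz equations from [3], taken here with Dirichlet conditions.

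Alouges proved that a subsequence of his iterates converges weakly to a harmonic map; see Bartels [5] for finite elements. For schemes on finite-dimensional manifolds, Merlet and Nguyen [13], building on [1], deduced three properties from the Łojasiewicz inequality.

**Result 1.** *The whole sequence converges.*

**Result 2.** *A sequence that comes close to a local minimizer remains close to it.*

**Result 3.** *The convergence has an exponential or algebraic rate.*

They applied their theory to space discretizations of (1). In [13, Remark 6.6] they left open whether their convergence theorem for Alouges' algorithm holds in the continuous case. We answer this question in the negative, even for weak convergence and analytic data.

Our boundary datum equals $e_3$ or $-e_3$ on each component of $\partial\Omega$, and takes both values. Let $\beta$ be the harmonic function equal to $\pm\pi/2$ where $g=\pm e_3$, and let
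$$\varphi_\alpha:=(\cos\alpha\cos\beta,\ \sin\alpha\cos\beta,\ \sin\beta),\qquad\alpha\in\mathbf R .$$
These maps minimize $\mathcal D$, because $|\nabla u|\ge|\nabla\arcsin u_3|$ for every $u\in H^1_g(\Omega,S^2)$. We consider two cases.

- **(I)** $d\ge3$, $\Omega=\{1<|x|<2\}$, $g=-e_3$ on the inner sphere and $g=e_3$ on the outer one. The parameters $\mu\ge0$ and $\nu\in\mathbf R$ are arbitrary.
- **(II)** $d=2$, $\Omega$ is a disc with three circular holes ($\Omega$ and $g$ are specified in Section 2.1), and $\mu=\nu=0$.

**Theorem 1.1.** *Let $\theta>1/2$ and assume (I) or (II). There is a map $u_0\in H^1_g(\Omega,S^2)$, real analytic on $\overline\Omega$, whose iterates under (1) behave as follows. There are real numbers $\alpha_n$, constants $c,C>0$ and a set $\Sigma\subset\Omega$, which is a $(d-2)$-sphere in case (I) and a point in case (II), such that:*

*1/ $c/(n+1)\le\alpha_n-\alpha_{n+1}\le C/(n+1)$ for all $n\ge0$;*

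*2/ $u_n-\varphi_{\alpha_n}\to0$ weakly in $H^1(\Omega)$ and locally uniformly in $\overline\Omega\setminus\Sigma$;*

*3/ $\mathcal D(u_n)\to\min\mathcal D+4\pi\mathcal H^{d-2}(\Sigma)$.*

*In particular, the set of weak accumulation points of $(u_n)$ is the whole circle $\{\varphi_\alpha\}$, and $(u_n(x))$ diverges at every $x\in\Omega\setminus\Sigma$. In case (I), $u_0$ can be chosen arbitrarily close to $\varphi_0$ in $H^1$.*

Thus Results 1 and 3 fail for Alouges' algorithm in every dimension $d\ge2$, and Result 2 fails in the $H^1$ topology for $d\ge3$. We also deduce that the rate in [13, Theorem 6.4] cannot be made uniform in the mesh size (Corollary 6.1).

The mechanism is the following. The field $e_3\times u_n$ belongs to $K_{u_n}$, and step 1 gives $b_{u_n}(v_n,e_3\times u_n)=0$. Suppose that $u_n$ is $\varphi_\alpha$ with a harmonic sphere (a bubble) of size $\lambda$ attached at a position $a$. The form $b_u$ is scale invariant near the bubble. A displacement $\delta a$ therefore contributes a term of order $\delta a/\lambda$ to this identity, which is balanced by a rotation of the whole map. In effect, the bubble rolls like a wheel of radius $\lambda$. We construct a bubble that moves and shrinks at comparable speeds, so that the total angle is of order $\int_0d\lambda/\lambda=\infty$.

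For the harmonic map flow into analytic targets, Simon's theorem [16] gives convergence when no singularity forms. Convergence in the presence of certain bubbles is due to Topping [17, 18] and Rupflin [14]; see [15] for recent progress at finite-time singularities. The examples of non-convergence in [17, 11] use non-analytic targets, and those in [10] use slowly decaying data on $\mathbf R^2$. Here the domain is bounded and all data are analytic.

Our proof borrows several ideas. The reduction to a finite-dimensional family of bubbles follows Bahri [4], Malchiodi, Rupflin and Sharp [12] and Rupflin [14]. The last paper, which glues bubbles to non-constant harmonic maps, is the closest to our Section 3. The interaction energy of order $\lambda$ between a bubble and such a map goes back to Brezis and Coron [7]. Bubbles at points and along circles were constructed for the heat flow in [9, 8]. The initial datum is selected by a Ważewski argument [19].

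Section 2 sets the notation. Section 3 studies the family of bubbles, and Section 4 shows that one step of (1) keeps us close to this family. Theorem 1.1 is proved in Section 5. Section 6 treats the finite difference algorithm.

## 2. Notation and basic estimates.

### 2.1. The two configurations.

In case (I), let $z:=|(x_1,\dots,x_{d-1})|+ix_d$. In Sections 2–5, all functions on $\Omega$ depend only on $z$. The scheme preserves this symmetry by uniqueness in step 1. Put $w(z):=|S^{d-2}|(\operatorname{Re}z)^{d-2}$. The function $\beta$ is radial and increasing. We fix $a_*\in\mathbf C$ with
$$\beta(a_*)=0,\qquad\vartheta:=\arg a_*\in(0,\pi/2).$$
Note that $w(a_*)\to0$ as $\vartheta\to\pi/2$.

In case (II), remove from the Riemann sphere the four closed discs of radius $1/2$ centered at $\pm1\pm i$. Let $\Omega$ be the image of the remaining set under $z\mapsto1/(z-1-i)$. We keep $z$ as a coordinate on $\Omega$. Let $g=e_3$ on the circles around $\pm(1+i)$ and $g=-e_3$ on the other two. Put $a_*:=0$ and $w:=1$.

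In this case $\beta(-z)=\beta(z)=-\beta(\bar z)$. So $\beta$ vanishes on both axes, and it is positive in the first quadrant by the maximum principle. Its leading Taylor polynomial at $0$ is therefore $\frac\gamma2\operatorname{Im}z^2$ with $\gamma>0$. Identifying gradients with complex numbers, we get
$$\nabla\beta=i\gamma\bar z+O(|z|^3),\qquad|\nabla\beta|^2/|z|^2\ \text{ is smooth near }0.\tag{2}$$
By conformal invariance, the scheme commutes with the reflection
$$(\mathcal Su)(z):=(u_1,u_2,-u_3)(\bar z).$$

In both cases, fix a small $r_*>0$ such that $\Omega_*:=\{|z-a_*|<2r_*\}$ is relatively compact in $\Omega$, and away from the axis in case (I). Fix a cut-off $\chi\in C_c^\infty(\Omega_*)$, depending only on $|z-a_*|$ and equal to $1$ on $\Omega_*':=\{|z-a_*|<r_*\}$.

In case (II) we equip $\overline\Omega$ with a smooth conformal metric equal to $|dz|^2$ on $\Omega_*$. This changes neither the scheme nor the measures $\Delta\psi\,dx$ and $|\nabla\psi|^2dx$. In both cases we then have, in $\Omega_*$,
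$$dx=w\,d^2z,\qquad\Delta=\Delta_z+\nabla\log w\cdot\nabla .$$

### 2.2. The scheme on smooth maps.

We write $\|\psi\|:=\|\nabla\psi\|_{L^2}$. Let $P_u$ be the orthogonal projection onto $u^\perp$, and let $\tau(u):=P_u\Delta u=\Delta u+|\nabla u|^2u$. We denote one step of (1) by $u\mapsto Tu$.

**Lemma 2.1.** *For $u\in C^\infty(\overline\Omega,S^2)$, step 1 has a unique solution $v$. It is smooth, depends continuously on $u$ in $C^\infty(\overline\Omega)$, and satisfies*
$$\theta\Delta v=-\tau(u)+\mu v-\nu\,u\times v-\theta\,(2\nabla u:\nabla v+v\cdot\Delta u)\,u,\tag{3}$$
$$\mathcal D(Tu)\le\mathcal D(u)-(\theta-\tfrac12)\|v\|^2.\tag{4}$$

*Proof.* Since $b_u(v,v)\ge\theta\|v\|^2$, the Lax-Milgram lemma applies. The tangential part of (3) is step 1, and the normal part is $\Delta(u\cdot v)=0$. Elliptic regularity for (3) gives smoothness and bounds in every $C^k$. Together with uniqueness, these bounds give continuity.

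Finally, $\mathcal D(u+v)=\mathcal D(u)-b_u(v,v)+\frac12\|v\|^2$. Step 2 does not increase the energy, because $|u+v|\ge1$. □

### 2.3. Norms.

Let $N$ be the fundamental solution of $-\Delta$ in $\mathbf R^d$. If $d=2$, we add a constant so that $N\ge1$ on $\overline\Omega-\overline\Omega$. We use the Kato norm and an associated norm on smooth functions:
$$[F]:=\sup_{x\in\Omega}\int_\Omega N(x-x')|F(x')|\,dx',\qquad\|\psi\|_X:=\|\psi\|_\infty+[\,|\nabla\psi|^2]^{1/2}+[\Delta\psi].$$
We have $\|F\|_{L^1}\le C[F]$ and $\|\psi\|_{H^1}\le C\|\psi\|_X$. The Cauchy-Schwarz inequality gives $\|\psi\psi'\|_X\le C\|\psi\|_X\|\psi'\|_X$.

Given $\lambda>0$ and $a\in\mathbf C$, we set
$$\rho:=(\lambda^2+|z-a|^2)^{1/2}\ \text{ in }\Omega_*,\qquad\rho:=1\ \text{ elsewhere}.$$

**Convention.** From now on $\lambda+|a-a_*|$ is sufficiently small, and $o(1)$ refers to $\lambda+|a-a_*|\to0$. The notation $G\lesssim H$ means $G\le C|\log\lambda|^CH$. Constants may depend on $d,\theta,\mu,\nu$ and on the choices of Section 2.1.

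**Lemma 2.2.** *We have $[\rho^{-2}]\lesssim1$. For $\psi\in H^1_0(\Omega)$,*
$$\|\rho^{-1}\psi\|_{L^2}\lesssim\|\psi\|,\qquad\Big|\int F\cdot\psi\Big|\le C[F]\,\|\psi\|.\tag{5}$$
*If $\psi$ is also smooth on $\overline\Omega$, then $\|\psi\|_X\le3[\Delta\psi]$, and for every $\delta>0$,*
$$[\,\rho^{-1}|\nabla\psi|+\rho^{-2}|\psi|\,]\le\delta[\Delta\psi]+C_\delta|\log\lambda|^C\|\psi\|.\tag{6}$$

*Proof.* The Green function of $\Omega$ is at most $N$. This gives $\|\psi\|_\infty\le[\Delta\psi]$ and $\|F\|_{H^{-1}}^2\le\|F\|_{L^1}[F]$. The extension of $|\psi|^2$ by zero is $C^{1,1}$, so
$$N*|\nabla\psi|^2=-\tfrac12|\psi|^2-N*(\psi\cdot\Delta\psi)\le[\Delta\psi]^2\quad\text{in }\Omega.$$
Hence $\|\psi\|_X\le3[\Delta\psi]$.

Integration along rays in the $z$-plane gives
$$\int_0^{2\pi}|\psi(a+re^{it})|^2dt\le C(1+|\log r|)\,\|\psi\|_{H^1}^2,\qquad0<r\le r_*.\tag{7}$$
Integrating against $r\,dr/(\lambda^2+r^2)$ yields the first part of (5).

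For $x'\in\Omega_*$, the average of $N(x-\cdot)$ over the set $\{z=z(x')\}$ is at most $C(1+|\log|z(x)-z(x')||)$. By Cauchy-Schwarz, $[\mathbf 1_{\Omega_*}\rho^{-1}F]\lesssim\|F\|_{L^2}$. This proves $[\rho^{-2}]\lesssim1$ and, with (5), bounds the contribution of $\Omega_*$ to (6).

Outside $\Omega_*$ we have $\rho=1$, and we split the kernel at $|x-x'|=r$. The near part contributes at most $C(\int_{B_r}N)^{1/2}\|\psi\|_X$. The far part contributes at most $C_r\|\psi\|$. Taking $r$ small proves (6). □

## 3. A minimizer with a bubble attached.

### 3.1. Construction.

Let
$$\omega(f):=\frac{(1-|f|^2,\ 2\operatorname{Im}f,\ 2\operatorname{Re}f)}{1+|f|^2},\qquad f\in\mathbf C\cup\{\infty\}.$$
Set $Jm:=e_3\times m$, $Am:=m\times e_2$, $R_\alpha:=e^{\alpha J}$ and $S_\beta:=e^{\beta A}$. Then $\varphi_\alpha=R_\alpha S_\beta\,\omega(0)$. In the coordinate $f$, the vector fields $J$ and $A$ on $S^2$ read $\frac i2(1-f^2)$ and $\frac12(1+f^2)$.

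Let $W=\omega(f)$ and $U=R_\alpha S_\beta W$. Since $\Delta\beta=0$,
$$\tau(U)=R_\alpha S_\beta P_W\big(\Delta W+2A\,\nabla\beta\cdot\nabla W+|\nabla\beta|^2A^2W\big).\tag{8}$$
The covariant derivative of the field $\frac12(1+f^2)$ is multiplication by $(f-\bar f)/(1+|f|^2)$. Therefore $\tau(U)=R_\alpha S_\beta\,d\omega(f)\,\mathcal T$, with
$$\mathcal T=\Delta f-\frac{2\bar f\,\nabla f\cdot\nabla f}{1+|f|^2}+\frac{f-\bar f}{1+|f|^2}\Big(2\nabla\beta\cdot\nabla f+|\nabla\beta|^2\,\frac{1+f^2}2\Big).\tag{9}$$
The dot products are bilinear. In $\Omega_*$ they read $\nabla f\cdot\nabla f=4\,\partial f\,\bar\partial f$ and $\nabla\beta\cdot\nabla f=\nabla\beta\,\partial f+\overline{\nabla\beta}\,\bar\partial f$.

The linearization of (9) at $f=0$ is
$$\mathcal Lf:=\Delta f+i|\nabla\beta|^2\operatorname{Im}f.$$
The function $\cos\beta$ is positive in $\Omega$, vanishes on $\partial\Omega$, and is annihilated by $-\Delta-|\nabla\beta|^2$. This Dirichlet operator is therefore nonnegative, and its kernel is spanned by $\cos\beta$.

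In case (I) we put $k:=0$. In case (II) we need a corrector. By (2), the function $\mathcal L(-i\chi/z)$, computed for $z\ne0$, extends smoothly across $0$. It is odd in $z$, whereas $\cos\beta$ is even. Hence there is a unique odd $k\in C^\infty(\overline\Omega,\mathbf C)$, vanishing on $\partial\Omega$, such that
$$\mathcal L(k-i\chi/z)=0\qquad\text{for }z\ne0.\tag{10}$$
By uniqueness, $k(\bar z)=-\overline{k(z)}$. In particular, $c_0:=-4i\,\bar\partial k(0)/\gamma$ is real.

For $p=(\alpha,\zeta,a)\in\mathbf R\times(\mathbf C\setminus\{0\})\times\mathbf C$, we define
$$\lambda:=|\zeta|,\qquad f_0:=\frac\zeta{z-a},\qquad f:=\chi f_0+\lambda k,\qquad U=U_p:=R_\alpha S_\beta\,\omega(f).$$
This map is smooth and equals $g$ on $\partial\Omega$. For $q=(\sigma,s,t)\in\mathbf R\times\mathbf C^2$, let
$$p\oplus q:=(\alpha+\sigma,\ \zeta(1+s),\ a+\zeta t),\qquad Z(q)=Z_p(q):=\frac d{dr}\Big|_{r=0}U_{p\oplus rq}\in K_U .$$
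We also write $W:=\omega(f)$, $W^0:=\omega(f_0)$ and
$$Q(\eta,\psi):=\int_\Omega\nabla\eta:\nabla\psi-|\nabla U|^2\,\eta\cdot\psi,\qquad Q(\eta):=Q(\eta,\eta).$$

**Lemma 3.1.** *We have $|\nabla^jU|\le C\rho^{-j}$ for $j\le2$, and $|\tau(U)|\le C\lambda\rho^{-2}$. For $|q|\le1/2$,*
$$\begin{gathered}\|U\|_X\lesssim1,\qquad\|Z(q)\|\le C|q|,\qquad\|Z(q)\|_X\lesssim|q|,\\ \|U_{p\oplus q}-U_p-Z_p(q)\|_X\lesssim|q|^2,\qquad\|Z_{p\oplus q}(q')-Z_p(q')\|_X\lesssim|q||q'|.\end{gathered}\tag{11}$$
*Moreover,*
$$|Q(Z(q),\eta)|\lesssim\lambda\,|q|\,\|\eta\|\qquad\forall\eta\in K_U.\tag{12}$$

*Proof.* Replace $p$ by $p\oplus q$ and put $\hat z=(z-a)/\zeta$. Then $W^0=\omega((1+s)/(\hat z-t))$. This is a smooth function of $q$ and of $\hat z$ on the Riemann sphere, and it equals $e_1$ at $\hat z=\infty$.

Translations in $f$ act smoothly on $S^2$. Hence $|\partial_q^l\nabla^j(W-W^0)|\le C\lambda\rho^{-j}$ in $\Omega_*'$ for $j,l\le2$. Outside $\Omega_*'$, the function $f$ and its derivatives are $O(\lambda)$. Altogether,
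$$|\partial_q^l\nabla^j(W-e_1)|\le C\lambda\rho^{-1-j}\quad\text{in }\Omega,\qquad j,l\le2.\tag{13}$$
This gives the bound on $\nabla^jU$ and, since $[\rho^{-2}]\lesssim1$, it gives (11).

In (8) we use $P_{W^0}\Delta_zW^0=0$ and $P_{e_1}A^2e_1=0$. We obtain $|\tau(U)|+|\partial_q\tau(U)|\le C\lambda\rho^{-2}$. Finally, $Q(Z(q),\eta)=-\int(\partial_q\tau(U)\,q)\cdot\eta$ for $\eta\in K_U$, so (12) follows from (5). □

### 3.2. The reduced metric and the reduced force.

**Lemma 3.2.** *We have $b_U(Z(q),Z(q'))=\mathcal G(q,q')+o(1)|q||q'|$, where $\mathcal G$ is the scalar product defined by*
$$\mathcal G(q,q)=\big(m_*+\tfrac\kappa2\big)\sigma^2+\kappa|s|^2+2\kappa\big|t-\tfrac{i\sigma}2\big|^2,$$
*with $m_*:=\int_\Omega\theta|\nabla\cos\beta|^2+\mu\cos^2\beta$ and $\kappa:=\frac{16\pi}3\theta\,w(a_*)$. In addition, as $\lambda\to0$,*
$$\|U-\varphi_\alpha\|^2-8\pi w(a)\to0,\qquad\mathcal D(U)-\mathcal D(\varphi_0)-4\pi w(a)\to0.\tag{14}$$

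*Proof.* We may take $\alpha=0$. Write $Z(q)=\sigma\cos\beta\,e_2+\tilde Z$. By (13),
$$|\tilde Z|\le C|q|\lambda\rho^{-1},\qquad|\nabla\tilde Z|\le C|q|\lambda\rho^{-2}.$$
So $\tilde Z\to0$ in $L^2$ and in $W^{1,1}$. The cross terms and the term in $\nu$ therefore vanish in the limit, and the first summand contributes $m_*\sigma^2$.

We now rescale by $\hat z$ and use $\beta(a_*)=0$. By dominated convergence, $\|\tilde Z\|^2\to w(a_*)\int_{S^2}|\nabla Y|^2$, where $Y:S^2\to\mathbf R^3$ is the conformal vector field
$$\tfrac{i\sigma}2(1-f^2)+sf+tf^2 .$$
For a conformal field $y_0+y_1f+y_2f^2$ we have
$$\int_{S^2}|\nabla Y|^2=2\int_{S^2}|Y|^2=32\int_{\mathbf C}\frac{|y_0+y_1f+y_2f^2|^2}{(1+|f|^2)^4}\,d^2f=\frac{16\pi}3\big(2|y_0|^2+|y_1|^2+2|y_2|^2\big).$$
This gives $\mathcal G$. The same rescaling, applied to $U-\varphi_0=S_\beta(W-e_1)$, gives (14). □

The coupling of $t$ and $\sigma$ in $\mathcal G$ is the rolling described in the introduction.

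**Definition 3.3.** In case (I), every $p$ is *admissible*, and we set $\varepsilon:=\lambda$. In case (II), we set $\varepsilon:=\lambda^2$, and $p$ is *admissible* if $\zeta=-i\lambda$ and $a=y\lambda$ with $y\in[-M,M]$. The number $M$ is fixed in Section 5, and constants $C$ may depend on it.

**Lemma 3.4.** *For admissible $p$, we have $|\tau(U)|\le C\varepsilon\rho^{-2}$ and*
$$\int_\Omega\tau(U)\cdot Z(q)=\operatorname{Re}(F_1\bar s+F_2\bar t)+o(\varepsilon)|q|,$$
*where*
$$\begin{array}{lll}F_1=4\pi\bar\zeta\,w(a_*)\nabla\beta(a_*),&F_2=-4\pi\bar\zeta\,\nabla w(a_*)&\text{in case (I)},\\[.5ex]F_1=-4\pi\gamma\,(y+c_0)\lambda^2,&F_2=-4\pi i\gamma\lambda^2&\text{in case (II)}.\end{array}$$

*Proof.* In case (I), the pointwise bound is part of Lemma 3.1. Consider case (II). Outside $\Omega_*'$ we have $f=\lambda(k-i\chi/z)+O(\lambda^2)$ in $C^2$, so $\mathcal T=O(\lambda^2)$ by (10). In $\Omega_*'$, (10) gives $\mathcal Lf=i|\nabla\beta|^2\operatorname{Im}(af_0/z)$, and (9) becomes
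$$\mathcal T=\mathcal Lf-\frac{8\lambda\,\bar f\,\partial f\,\bar\partial k}{1+|f|^2}+\frac{2(f-\bar f)}{1+|f|^2}\nabla\beta\cdot\nabla f+|\nabla\beta|^2\,\frac{f(f-\bar f)^2}{2(1+|f|^2)}.$$
There we also have
$$|\nabla\beta|\le C|z|\le C\rho,\qquad\frac{|f|+|f_0|}{(1+|f|^2)^{1/2}}\le\frac{C\lambda}\rho,\qquad\frac{|\nabla f|}{1+|f|^2}\le\frac{C\lambda}{\rho^2}.$$
Since $|\tau(U)|=2|\mathcal T|/(1+|f|^2)$, the four terms contribute $O(\lambda^2)$, $O(\lambda^3\rho^{-3})$, $O(\lambda^2\rho^{-2})$ and $O(\lambda^3\rho^{-1})$. This proves the pointwise bound.

We turn to the integral. Since $\mathcal D(U_p)$ does not depend on $\alpha$, we may take $\sigma=0$. Then $|Z(q)|\le C|q|\lambda/\rho$, and the complement of $\Omega_*'$ contributes $O(\varepsilon\lambda)|q|$. In the variable $\hat z=1/f_0$, the remaining integrand, divided by $\varepsilon$, is dominated by $C|q|(1+|\hat z|)^{-3}$.

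It therefore suffices to expand $\mathcal T$ at a fixed value of $f_0$. We use $\partial f_0=-f_0^2/\zeta$. In case (II) we also use (2), with $\bar z=\lambda(y+i/\bar f_0)$. We find $\lambda^2\varepsilon^{-1}\mathcal T=f_0^2\,\Theta+o(1)$, where
$$\Theta=-\frac{\bar\zeta}\lambda\Big(\nabla\log w(a_*)+2\nabla\beta(a_*)\,\frac{f_0-\bar f_0}{1+|f_0|^2}\Big)\qquad\text{in case (I)},$$
$$\Theta=\frac{2\gamma}{1+|f_0|^2}\Big(-c_0\bar f_0+(f_0-\bar f_0)\big(y+i/\bar f_0\big)\Big)\qquad\text{in case (II)}.$$
The variation of $f$ is $sf_0+tf_0^2+O(\lambda)|q|$, and $d^2z=\lambda^2|f_0|^{-4}d^2f_0$. Hence
$$\frac1\varepsilon\int\tau(U)\cdot Z(q)=w(a_*)\operatorname{Re}\int_{\mathbf C}\frac{4\,\Theta\,(\bar s/\bar f_0+\bar t)}{(1+|f_0|^2)^2}\,d^2f_0+o(1)|q|.$$
Only the radial terms survive the angular integration. We conclude using $\int_{\mathbf C}(1+|f|^2)^{-2}=\pi$ and $\int_{\mathbf C}(1+|f|^2)^{-3}=\pi/2$. □

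### 3.3. Coercivity.

Let $\ell_p(\eta):=\sup_{|q|=1}|b_U(\eta,Z(q))|$. We show that $Q$ is coercive transversally to the family $\{U_p\}$, up to a logarithmic loss.

**Proposition 3.5.** *For all $\eta\in K_U$, we have $\|\eta\|^2\lesssim\max(Q(\eta),0)+\ell_p(\eta)^2$.*

*Proof.* We may take $\alpha=0$. In Steps 1–3 we normalize $\|\eta\|=1$, and we write $G\approx H$ for $|G-H|\lesssim\sqrt\lambda$.

Let $B:=\{|z-a|<\sqrt\lambda\}$, and define $\phi:\Omega\to\mathbf C$ by $\eta=S_\beta\,d\omega(f)\phi$. Outside $B$ we have $|f|\le C\sqrt\lambda$ and $|\nabla f|\le C\lambda\rho^{-2}\le C$. So $\phi$ is bounded in $H^1(\Omega\setminus B)$.

Let $\tilde\phi\in H^1_0(\Omega)$ equal $\phi$ outside $B$ and be harmonic in $z$ inside $B$. By scale invariance of the extension estimate, $\|\tilde\phi\|\le C$. By the mean value property and (7), the number $\phi_*:=\tilde\phi(a)$ satisfies $|\phi_*|\lesssim\|\tilde\phi\|$.

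*Step 1: outside $B$.* Here $|\nabla f|\le C\sqrt\lambda/\rho$. By (5), $\eta-S_\beta\,d\omega(0)\phi$ has norm $\lesssim\sqrt\lambda$ in $H^1(\Omega\setminus B)$. Also $|\nabla U|^2=|\nabla\beta|^2+O(\lambda\rho^{-2})$. Therefore
$$\int_{\Omega\setminus B}|\nabla\eta|^2\approx4\int_{\Omega\setminus B}\big(|\nabla\phi|^2+|\nabla\beta|^2(\operatorname{Re}\phi)^2\big),\qquad\int_{\Omega\setminus B}|\nabla U|^2|\eta|^2\approx4\int_{\Omega\setminus B}|\nabla\beta|^2|\phi|^2 .$$

*Step 2: inside $B$.* Here $|\nabla U|^2=V+O(\lambda\rho^{-2})$, where $V:=|\nabla W^0|^2=8\lambda^2\rho^{-4}$. Put $\eta^0:=d\omega(f_0)\phi$. It is obtained from $\eta$ by applying $S_{-\beta}$ and then the differential of the translation by $-\lambda k$. Thus $\eta^0=\Lambda\eta$ for a matrix field $\Lambda$ with $|\Lambda-S_{-\beta(a)}|\le C\sqrt\lambda$ and $|\nabla\Lambda|\le C$. By (5), $\|\eta\|_{L^2(B)}\lesssim\sqrt\lambda$ and $\int_BV|\eta|^2\lesssim1$. Hence
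$$\int_B|\nabla\eta|^2dx\approx w(a)\int_B|\nabla\eta^0|^2d^2z,\qquad\int_B|\nabla U|^2|\eta|^2dx\approx w(a)\int_BV|\eta^0|^2d^2z.$$

The function $\psi:=\tilde\phi-\phi_*$ is harmonic in $B$ and vanishes at $a$. We use interior estimates on the concentric disc of half the radius, and Poincaré's inequality on the rest of $B$. They give
$$\lambda^2\int_B\big(\rho^{-2}|\nabla\psi|^2+\rho^{-4}|\psi|^2\big)\lesssim\lambda.\tag{15}$$
Define $Y:=\eta^0-d\omega(f_0)\psi$ in $B$, and $Y:=d\omega(f_0)\phi_*$ in the rest of the $z$-plane. Through the conformal map $W^0$, we regard $Y$ as an $H^1$ tangent field on $S^2$. The area element of $S^2$ corresponds to $\frac12V\,d^2z$. Outside $B$ we have $\int(|\nabla Y|^2+V|Y|^2)\lesssim\lambda$.

Since $|\nabla^j(d\omega(f_0)-d\omega(0))|\le C\lambda\rho^{-1-j}$ for $j=0,1$, (15) yields
$$\int_B|\nabla\eta^0|^2d^2z\approx\int_B|\nabla Y+d\omega(0)\nabla\psi|^2d^2z,\qquad\int_BV|\eta^0|^2d^2z\approx\int_BV|Y|^2d^2z.$$
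As $\psi$ is harmonic, the cross term in the first relation depends only on the trace of $Y$ on $\partial B$. Up to a constant, this trace is $(d\omega(f_0)-d\omega(0))\phi_*$, which has an extension to $B$ of Dirichlet norm $\lesssim\sqrt\lambda$. So the cross term is $\approx0$, and
$$\int_B|\nabla\eta|^2dx\approx4\int_B|\nabla\tilde\phi|^2dx+w(a)\int_{S^2}|\nabla Y|^2,\qquad\int_B|\nabla U|^2|\eta|^2dx\approx2w(a)\int_{S^2}|Y|^2 .$$

*Step 3: a subspace of codimension five.* Adding Steps 1 and 2, and using $\int_B|\tilde\phi|^2\lesssim\lambda$, we get
$$Q(\eta)\approx4\int_\Omega\big(|\nabla\tilde\phi|^2-|\nabla\beta|^2(\operatorname{Im}\tilde\phi)^2\big)+w(a)\int_{S^2}\big(|\nabla Y|^2-2|Y|^2\big),\tag{16}$$
$$1\le C\big(\|\tilde\phi\|^2+\|Y\|_{H^1(S^2)}^2\big).\tag{17}$$
The last form in (16) is the second variation of the identity map of $S^2$. Its eigenvalues on tangent fields are $j(j+1)-2$, $j\ge1$. Its kernel consists of the conformal fields $y_0+y_1f+y_2f^2$.

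Let $\mathcal H\subset K_U$ be defined by five real linear conditions: $\int_\Omega\cos\beta\operatorname{Im}\tilde\phi=0$, and $Y$ is $L^2$-orthogonal to all fields $y_1f+y_2f^2$. For $\eta\in\mathcal H$, write $Y=d\omega(f_0)y_0+Y_1$, with $Y_1$ orthogonal to the whole kernel. The right-hand side of (16) is then at least $c(\|\tilde\phi\|^2+\|Y_1\|^2_{H^1})$.

On the circle $|f_0|=\sqrt\lambda$ we have $|Y_1|\ge|\phi_*-y_0|$. The analogue of (7) on $S^2$ gives $|y_0|\lesssim\|\tilde\phi\|+\|Y_1\|_{H^1}$. By (17), $1\lesssim\|\tilde\phi\|^2+\|Y_1\|_{H^1}^2$. The error in (16) can therefore be absorbed, and by homogeneity
$$\|\eta\|^2\lesssim Q(\eta)\qquad\forall\eta\in\mathcal H.\tag{18}$$

*Step 4.* By Lemma 3.2, the fields $Z(q)$ form a space of dimension five. By (12) and (18), this space meets $\mathcal H$ only at $0$. So every $\eta\in K_U$ can be written as $Z(q)+\eta'$ with $\eta'\in\mathcal H$.

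Applying $b_U(\cdot,Z(q))$ gives $|q|\le C(\ell_p(\eta)+\|\eta'\|)$. By (12), $|Q(\eta)-Q(\eta')|\lesssim\lambda(\ell_p(\eta)^2+\|\eta'\|^2)$. We apply (18) to $\eta'$ and absorb the term $\lambda\|\eta'\|^2$. Since $\|\eta\|\le C(\ell_p(\eta)+\|\eta'\|)$, the proposition follows. □

## 4. One step of the scheme.

**Definition 4.1.** Let $u\in C^\infty(\overline\Omega,S^2)$ equal $g$ on $\partial\Omega$, and let $\xi:=u-U_p$. The pair $(u,p)$ is *trapped* if
$$[\Delta\xi]\le\varepsilon\lambda^{-1/5},\tag{H1}$$
$$\ell_p(\xi)\le\varepsilon\lambda^{1/5},\tag{H2}$$
$$E:=\mathcal D(u)-\mathcal D(U_p)\le\varepsilon^2\lambda^{-1/5}.\tag{H3}$$
In case (II) we also require $\mathcal Su=u$, $\zeta=-i\lambda$ and $a\in\mathbf R$.

Let $v$ be the solution of step 1 at $u$. By Lemma 3.2, there is a unique $q=(\sigma,s,t)$ such that
$$b_U(\xi+v-Z(q),Z(q'))=0\qquad\forall q'.\tag{19}$$
It depends continuously on $(u,p)$.

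**Proposition 4.2.** *Let $(u,p)$ be trapped, with $p$ admissible and $\lambda+|a-a_*|$ small enough. Then $(Tu,p\oplus q)$ is trapped, and*
$$\sigma=\frac{\operatorname{Im}F_2}{2m_*+\kappa}+o(\varepsilon),\qquad s=\frac{F_1}\kappa+o(\varepsilon),\qquad t=\frac{F_2}{2\kappa}+\frac{i\sigma}2+o(\varepsilon).\tag{20}$$

*Proof.* By (H1) and Lemma 2.2, $\|\xi\|_X\le3\varepsilon\lambda^{-1/5}$. Since $\varepsilon\le\lambda$, we get $\|\xi\|_X^2\le9\varepsilon\lambda^{3/5}$. By Lemma 3.4, $[\tau(U)]\lesssim\varepsilon$. By (5), $|Q(\psi,\psi')|\lesssim\|\psi\|\|\psi'\|$ on $H^1_0$.

*Step 1: the size of $\xi$ in $H^1$.* Since $\xi\cdot U=-\frac12|\xi|^2$, the field $\eta:=P_U\xi\in K_U$ satisfies $\|\eta-\xi\|_X\lesssim\varepsilon\lambda^{3/5}$. The same relation gives the exact identity
$$E=\tfrac12Q(\xi)-\int\tau(U)\cdot\xi.\tag{21}$$
Hence $|E-\frac12Q(\eta)|\lesssim\varepsilon\|\eta\|+\varepsilon^2$. By (H2), $\ell_p(\eta)\le\varepsilon$. Proposition 3.5 and (H3) now yield
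$$\|\xi\|+\|\eta\|\lesssim\varepsilon\lambda^{-1/10},\qquad E\lesssim\|\eta\|^2+\varepsilon^2.\tag{22}$$

*Step 2: the size of $v$.* We expand
$$\tau(u)=\tau(U)+\Delta\xi+|\nabla U|^2\xi+2(\nabla U:\nabla\xi)U+\mathcal N,\tag{23}$$
where $\mathcal N:=2(\nabla U:\nabla\xi)\xi+|\nabla\xi|^2u$ satisfies $[\mathcal N]\lesssim\varepsilon\lambda^{3/5}$. By (5),
$$\theta\|v\|^2\le b_u(v,v)=\int\tau(u)\cdot v\lesssim(\varepsilon+\|\xi\|)\|v\|.$$
So $\|v\|\lesssim\varepsilon\lambda^{-1/10}$. Next, (3) and (23) give
$$\begin{aligned}|\theta\Delta v+\Delta\xi|\le{}&|\tau(U)|+|\mathcal N|+C\rho^{-1}(|\nabla\xi|+|\nabla v|)+C\rho^{-2}(|\xi|+|v|)\\&+C\big(|\nabla\xi||\nabla v|+|v||\Delta\xi|\big).\end{aligned}$$
By (6), for every $\delta>0$,
$$[\theta\Delta v+\Delta\xi]\le\delta\big([\Delta\xi]+[\Delta v]\big)+C\|\xi\|_X[\Delta v]+C_\delta|\log\lambda|^C\varepsilon\lambda^{-1/10}.$$
It follows first that $\|v\|_X\le C\varepsilon\lambda^{-1/5}$, and then that $[\theta\Delta v+\Delta\xi]=o(\varepsilon\lambda^{-1/5})$. Consequently
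$$[\Delta(\xi+v)]\le\big(|1-1/\theta|+o(1)\big)\,\varepsilon\lambda^{-1/5}.\tag{24}$$

*Step 3: the linearized equation.* Let $\psi\in K_U$ be smooth. We test step 1 of (1) with $P_u\psi=\psi-(\xi\cdot\psi)u$. The right-hand side is $\int\tau(u)\cdot\psi$. The left-hand side differs from $b_U(v,\psi)$ by $\lesssim\|v\|\|\xi\|_X\|\psi\|_X$. By (23),
$$\Big|b_U(v,\psi)-\int\tau(U)\cdot\psi+Q(\eta,\psi)\Big|\lesssim\varepsilon\lambda^{3/5}\|\psi\|_X.\tag{25}$$

Take $\psi=Z(q')$. By (12), (19), (22) and (H2),
$$b_U(Z(q),Z(q'))=\int\tau(U)\cdot Z(q')+o(\varepsilon)|q'|.$$
Lemmas 3.2 and 3.4 give $|q|\le C\varepsilon$, and then
$$\mathcal G(q,q')=\operatorname{Re}(F_1\bar s'+F_2\bar t')+o(\varepsilon)|q'|.$$
The form $\mathcal G$ is diagonal in the variables $(\sigma,s,t-i\sigma/2)$. Solving this system gives (20).

Now take $\psi=\eta$ in (25). We get $Q(\eta)\lesssim(\|v\|+\varepsilon)\|\eta\|+\varepsilon^2$. By Proposition 3.5, $\|\eta\|\lesssim\|v\|+\varepsilon$. With (22), this gives
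$$E\lesssim\|v\|^2+\varepsilon^2.\tag{26}$$

*Step 4: the new pair.* We use a superscript $+$ for the quantities attached to $(Tu,p\oplus q)$. Since $\lambda^+/\lambda=1+O(\lambda)$, the right-hand sides of (H1)–(H3) change by factors $1+O(\lambda)$. From $Tu=(1+|v|^2)^{-1/2}(u+v)$ and (11),
$$\|\xi^+-(\xi+v-Z(q))\|_X\lesssim\varepsilon\lambda^{3/5}.\tag{27}$$

We have $\|Z(q)\|_X\lesssim\varepsilon$, and $|1-1/\theta|<1$ because $\theta>1/2$. So (24) and (27) give (H1).

By (19), (27) and (11), $\ell_{p\oplus q}(\xi^+)\lesssim\varepsilon\lambda^{3/5}$. This gives (H2).

Identity (21), applied to $U_{p\oplus q}$ in place of $u$, shows that $|\mathcal D(U_{p\oplus q})-\mathcal D(U_p)|\lesssim\varepsilon^2$. By (26), $\lambda^{1/20}E\le(\theta-\frac12)(\|v\|^2+\varepsilon^2)$. Using (4), we obtain
$$E^+\le(1-\lambda^{1/20})E+\varepsilon^2\lambda^{-1/20}\le\big(1-\lambda^{1/20}+\lambda^{3/20}\big)\,\varepsilon^2\lambda^{-1/5}.$$
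This gives (H3).

Finally, in case (II) we have $\mathcal SU_{(\alpha,\zeta,a)}=U_{(\alpha,-\bar\zeta,\bar a)}$. Hence $\mathcal SZ(\sigma,s,t)=Z(\sigma,\bar s,-\bar t)$. The form $b_U$ and the field $\xi+v$ are invariant under $\mathcal S$. By uniqueness in (19), $s$ is real and $t$ is imaginary. So the symmetry requirements are preserved. □

## 5. Proof of Theorem 1.1.

*Step 1: the parameter dynamics.* Below, $c_1,c_2,c_3$ are the positive constants obtained by inserting the values of $F_1,F_2$ into (20).

In case (I), write $\zeta=-\lambda e^{i(\vartheta+y)}$ and put $y_*:=0$. We have $\nabla\beta(a_*)=|\nabla\beta(a_*)|e^{i\vartheta}\ne0$, and $\nabla w(a_*)$ is a positive real number. So
$$s=-c_1\varepsilon e^{-iy}+o(\varepsilon),\qquad\sigma=-c_2\varepsilon\sin(\vartheta+y)+o(\varepsilon),\qquad y^+-y=c_1\varepsilon\sin y+o(\varepsilon).$$

In case (II), recall that $y=a/\lambda$. We get
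$$s=-c_1\varepsilon(y+c_0)+o(\varepsilon),\qquad\sigma=-c_2\varepsilon+o(\varepsilon),\qquad t=-ic_3\varepsilon+o(\varepsilon).$$
Since $y^+=(y+\operatorname{Im}t)/(1+s)$,
$$y^+-y=\varepsilon\big(c_1y(y+c_0)-c_3\big)+o(\varepsilon).$$
The polynomial on the right has a unique positive root $y_*$. Its derivative at $y_*$ is positive, and $y_*+c_0>0$. The constants $c_0,\dots,c_3$ do not depend on $M$, so we may fix $M:=y_*+1$.

In both cases, there are $\delta\in(0,1/2)$ and $c,C>0$ with the following property. If $(u,p)$ is trapped, $|y-y_*|\le2\delta$ and $\lambda+|a-a_*|$ is small, then
$$c\varepsilon\le1-\frac{\lambda^+}\lambda\le C\varepsilon,\qquad c\varepsilon\le\alpha-\alpha^+\le C\varepsilon,\qquad|a^+-a|\le C(\lambda-\lambda^+),\tag{28}$$
$$|y^+-y|<\delta,\qquad\text{and}\qquad(y^+-y)(y-y_*)>0\ \text{ if }|y-y_*|\ge\delta.\tag{29}$$

*Step 2: a curve of analytic initial data.* Fix a small $\lambda_0$. For $y_0\in\mathcal I:=[y_*-2\delta,y_*+2\delta]$, let $p_0$ be the parameter with $\alpha=0$, $\lambda=\lambda_0$ and $y=y_0$. In case (I) we take $a_0=a_*$.

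By Hopf's lemma, $\cos\beta$ vanishes exactly to first order on $\partial\Omega$. So $(U_{p_0}-\varphi_0)/\cos\beta$ is smooth on $\mathcal I\times\overline\Omega$. Approximate it in $C^2$ by a polynomial. Average this polynomial over $O(d-1)$ in case (I), and over $\{\mathrm{Id},\mathcal S\}$ in case (II). Call the result $P$, and set
$$u_0:=\frac{\varphi_0+P\cos\beta}{|\varphi_0+P\cos\beta|}.$$
Since $\beta$ is analytic on $\overline\Omega$, so is $u_0$. This map depends continuously on $y_0$ in $C^\infty$. It is as close as we wish to $U_{p_0}$ in $C^2$, uniformly in $y_0$. We can thus assume that every pair $(u_0,p_0)$ is trapped.

*Step 3: choice of $y_0$.* We apply Proposition 4.2 repeatedly, as long as $|y_n-y_*|<2\delta$. The smallness assumption persists, because (28) gives $\lambda_n+|a_n-a_*|\le C\lambda_0$. We obtain trapped pairs $(u_n,p_n)$ with $u_n=T^nu_0$, which depend continuously on $y_0$.

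Let $\mathcal I_\pm$ be the set of those $y_0$ for which there is $n\ge0$ with
$$|y_j-y_*|<2\delta\quad\text{for all }j\le n,\qquad\text{and}\qquad\pm(y_n-y_*)>\delta .$$
These two sets are open and non-empty. They are disjoint by the sign condition in (29). Hence they do not cover the interior of $\mathcal I$, and we choose $y_0$ in the interior, outside both sets. Since $|y_{n+1}-y_n|<\delta$, induction shows that the iteration never stops and that $|y_n-y_*|\le\delta$ for all $n$.

*Step 4: asymptotics.* By (28), $1/\varepsilon_{n+1}-1/\varepsilon_n$ lies between two positive constants. So $\varepsilon_n$ is comparable to $1/(n+1)$, and assertion 1/ follows from (28). Moreover $\lambda_n\to0$, and $a_n$ converges to some $a_\infty$. Put $\Sigma:=\{z=a_\infty\}$, so that $\mathcal H^{d-2}(\Sigma)=w(a_\infty)$.

By (H1), $\|u_n-U_{p_n}\|_X\to0$. Assertions 2/ and 3/ then follow from (13) and (14). The angles $\alpha_n$ tend to $-\infty$ with steps tending to $0$, so $e^{i\alpha_n}$ accumulates at every point of the unit circle. As $\cos\beta>0$ in $\Omega$, this proves the statements on accumulation points and on pointwise divergence.

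In case (I), (14) shows that $\|u_0-\varphi_0\|^2\le9\pi w(a_*)$ if $\lambda_0$ and the approximation error in Step 2 are small. This bound is arbitrarily small when $\vartheta$ is close to $\pi/2$. □

## 6. Application to the finite difference algorithm.

Let $(\theta,\mu,\nu)=(1,0,0)$, and let $\Omega$, $g$, $u_0$ be as in Theorem 1.1. Extend $g$ by a constant on each component of $\mathbf R^d\setminus\Omega$. For small $h>0$, set
$$\Omega^h:=\{x\in h\mathbf Z^d:\operatorname{dist}(x,\Omega)\le h\},\qquad\Gamma^h:=\Omega^h\setminus\Omega .$$
Outside $\Omega$, all maps are extended by $g$ and all increments by $0$. We identify grid functions with functions that are constant on the cubes of the grid. The discrete energy of [13, Section 6] is then $\mathcal D^h(u^h)=\frac12\int|\nabla^hu^h|^2$, where $\nabla^h$ denotes forward differences.

The discrete algorithm minimizes $\mathcal D^h(u^h_n+v^h)$ over the fields $v^h$ that vanish on $\Gamma^h$ and are orthogonal to $u^h_n$ at each node, and then normalizes. We start it from the restriction of $u_0$ to the grid. By [13, Theorem 6.4], for each $h$ the sequence $(u^h_n)$ converges to a discrete harmonic map $\varphi^h$, at an exponential or algebraic rate.

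**Corollary 6.1.** *For every $n_0\ge0$,*
$$\liminf_{h\to0}\ \sup_{n\ge n_0}\|u^h_n-\varphi^h\|_{L^2}\ \ge\ \|\cos\beta\|_{L^2(\Omega)}>0.$$
*Moreover, $\sum_n\|u^h_{n+1}-u^h_n\|_{L^2}\to\infty$ as $h\to0$.*

*Proof.* Say that $\psi^h\to\psi$ strongly if $\psi^h-\psi\to0$ and $\nabla^h\psi^h\to\nabla\psi$ in $L^2$. This convergence is preserved by composition with a $C^1$ map with bounded derivative. Indeed, the discrete gradient is then multiplied by a bounded factor that converges in measure.

We show by induction that $u^h_n\to u_n$ strongly for each fixed $n$. This is clear for $n=0$. Assume it for $n$, and let $\psi^h$ be the nodal projection of $v_n$ onto $(u^h_n)^\perp$. Then $\psi^h\to v_n$ strongly. By minimality,
$$\limsup_{h\to0}\mathcal D^h(u^h_n+v^h_n)\le\mathcal D(u_n+v_n).$$
By the discrete Rellich theorem, $(v^h_n)_h$ is relatively compact in $L^2$. Any limit $\tilde v$ lies in $K_{u_n}$, and by lower semicontinuity $\mathcal D(u_n+\tilde v)\le\mathcal D(u_n+v_n)$. So $\tilde v=v_n$ and the energies converge. Hence $u^h_n+v^h_n\to u_n+v_n$ strongly. These maps have modulus at least $1$, so normalization gives the claim for $n+1$.

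The sequence $(u_n)$ accumulates in $L^2$ at both $\varphi_0$ and $\varphi_\pi$, which are at distance $2\|\cos\beta\|_{L^2}$. The triangle inequality gives the first assertion. Since $\sum_n\|u_{n+1}-u_n\|_{L^2}=\infty$, Fatou's lemma gives the second. □

**Remark 6.2.** Alouges' algorithm for maps into $S^{l-1}$ preserves the equatorial sphere $S^2$. It can therefore diverge for all $d\ge2$ and $l\ge3$.

For $l=2$ it always converges weakly. Indeed, $u_n=u_0e^{i\phi_n}$ with $\phi_n\in H^1_0(\Omega)$, and $u_n\wedge\nabla u_n=u_0\wedge\nabla u_0+\nabla\phi_n$ is bounded in $L^2$. Test step 1 with $i\psi u_n$, where $\psi\in C_c^\infty(\Omega)$, and use $\|v_n\|\to0$. Every weak accumulation point $\phi$ of $(\phi_n)$ then solves $\operatorname{div}(u_0\wedge\nabla u_0+\nabla\phi)=0$, which determines it.

**Remark 6.3.** In case (I), the smooth maps $R_{-\alpha_n}u_n$ can be kept in any given $H^1$-neighborhood of $\varphi_0$. Their energies stay away from $\mathcal D(\varphi_0)$, while $\|v_n\|\to0$. So no Kurdyka-Łojasiewicz inequality holds in such a neighborhood with the slope $\|v\|$ that the algorithm controls. The inequality proposed in [13, Remark 6.6] involves $\|\tau(u)\|_{L^2}$ instead, and we make no claim about it.

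**Remark 6.4.** Our initial data are selected by a shooting argument, and their orbits are not compact in $H^1$. The proof does not decide whether generic smooth data, or orbits that are relatively compact in $H^1$, lead to convergence. It also does not cover Neumann conditions.
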